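\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\Zp}{\ensuremath{\mathsf{Z}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{A parity proof of the quantum lower bound for estimating partition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Nannicini showed that a quantum algorithm needs $\varOmega(1/\epsilon)$ reflections through coherent Gibbs states to estimate a partition function with relative error $\epsilon$. We give a short proof of their theorem from first principles. On a family of Hamiltonians indexed by $N=\varTheta(1/\epsilon)$ bits, every such reflection is a cubic polynomial in the bits, up to an average error ${\cal O}(1/N)$. An accurate estimate reveals the parity of the bits, which is uncorrelated with all polynomials of degree less than $N$. The proof allows temperatures chosen adaptively or in superposition, and it invokes no other lower bound and no quantum subroutine.
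\end{abstract}

\section{Introduction}\label{sec:introduction}

A physical system in thermal equilibrium occupies each configuration with a probability that decays exponentially with its energy. The constant that normalizes these probabilities is the partition function. At zero temperature it counts the configurations of zero energy, so problems such as counting the colorings or the independent sets of a graph are special cases of computing it.

The usual way to estimate this number is to cool the system in stages, at temperatures that may depend on what has been observed so far \cite{SVV09}. Quantum versions of this method \cite{Mon15,HW20,AHN22,CH23} are built on reflections through coherent encodings of the Gibbs distributions. For relative error $\epsilon$, their cost is proportional to $1/\epsilon$ up to logarithmic factors. Chen and Nannicini \cite{CN24} showed that $\varOmega(1/\epsilon)$ reflections are necessary.

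This note gives an elementary proof of that result. Their argument simulates each reflection by a quantum circuit and then appeals to a query lower bound for approximate counting. We work with the matrix of the reflection itself, and replace both steps by the identity $(1-u^2)/(1+u)=1-u$.

Below we fix the notation and the model, review earlier bounds, and outline the argument. Section~\ref{sec:quantum} contains the formal statement and the whole proof. Section~\ref{sec:conclusion} closes with the limits of the method.

\subsection{Notation}

We write $\|b\|_1$ for the number of ones in $b\in\{0,1\}^N$, and $\E$ for the average over uniformly random $b$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix. A scalar, vector or matrix depending on $b$ has \emph{degree at most $d$} if each of its entries is a complex polynomial in $b_1,\dots,b_N$ of total degree at most $d$. Such bounds add under multiplication and are preserved by taking adjoints.

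\subsection{Basic definitions}\label{sec:definitions}

A \emph{Hamiltonian} on a finite set $\chi$ is a map $H:\chi\to\{0,1,\dots,n\}$, where $n\ge1$. Its \emph{partition function} and its \emph{Gibbs state} at inverse temperature $\beta\in[0,+\infty]$ are
\[
  \Zp(\beta)=\sum_{x\in\chi}e^{-\beta H(x)},
  \qquad
  \ket{\mu_\beta}=\frac{1}{\sqrt{\Zp(\beta)}}\sum_{x\in\chi}e^{-\beta H(x)/2}\ket{x}.
\]
The case $\beta=+\infty$ is understood as a limit, so $\Zp(+\infty)=|H^{-1}(0)|$. The task is to output $\hat Z$ with
\begin{equation}\label{eq:goal}
  |\hat Z-\Zp(+\infty)|\le\epsilon\,\Zp(+\infty).
\end{equation}

The algorithm knows $\chi$ and $\epsilon$, and it has access to $H$ through the reflections $R_\beta=I-2\proj{\mu_\beta}$. We let it select the temperature with a quantum register. Given any list $\beta_1,\dots,\beta_K\in[0,+\infty]$ of its choice, of any length, one call applies
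\begin{equation}\label{eq:oracle}
  R=\proj{0}\otimes I+\sum_{j=1}^K\proj{j}\otimes R_{\beta_j},
\end{equation}
tensored with the identity on a workspace. An algorithm with $T$ reflections prepares
\begin{equation}\label{eq:state}
  \ket{\psi}=U_TR\,U_{T-1}\cdots U_1R\,U_0\ket{0},
\end{equation}
where the unitaries $U_t$ do not depend on $H$, and reads $\hat Z$ from a measurement in the computational basis. By deferring measurements, this form covers randomness, controlled reflections, early stopping and adaptive cooling schedules.

\subsection{Existing lower bounds}

For classical algorithms that sample from Gibbs distributions, lower bounds with the scaling $1/\epsilon^2$ are proved in \cite{Kol18,HK24,GLY26}. A bound with this scaling for classical queries to $H$ appears as a secondary result in \cite{CN24}. We are concerned only with the quantum bound.

The proof of that bound in \cite{CN24} encodes a binary string in a Hamiltonian with values $0$ and $1$, and applies the Nayak--Wu lower bound for distinguishing two Hamming weights \cite{NW99}. To pass from queries to reflections, it prepares Gibbs states by fixed-point search \cite{YLC14} and quantum signal processing \cite{GSLW19}. The preparation depends on the unknown weight, so the proof must also estimate the effect of using the wrong one. In that estimate it assumes that at most ${\cal O}(\log^2|\chi|/\epsilon)$ reflections are made.

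The work closest to ours in technique is by Aaronson, Kothari, Kretschmer and Thaler \cite{AKKT20}. They study counting with reflections through the uniform superposition over a set $S$, which corresponds to the single value $\beta=+\infty$. They use the fact that this reflection is polynomial in the input apart from a factor $1/|S|$, and analyze the resulting Laurent polynomials. Belovs and Rosmanis \cite{BR20} obtain the tight dependence on $\epsilon$ in the same setting, using the adversary method and representations of the symmetric group.

Two recent results concern other parameters. Wang, Stilck Fran\c{c}a and Slezak \cite{WFS26} bound the number of queries to a block encoding of a quantum Hamiltonian, by hiding an energy offset. The report \cite[Section~10.35.1]{Sen26} announces a bound on reflections and Gibbs state copies that grows as the square root of $\log(|\chi|/\Zp(+\infty))$. We have seen only its summary, and not its proof.

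\subsection{Contributions}

We give a new proof of the main theorem of \cite{CN24}.

\begin{theorem}[Informal]\label{thm:informal}
Estimating $\Zp(+\infty)$ with relative error $\epsilon$ from reflections through Gibbs states, at arbitrary temperatures, costs $\varOmega(1/\epsilon)$ reflections.
\end{theorem}

The only obstacle to applying the polynomial method \cite{BBC01} is the denominator $\Zp(\beta)$ in $R_\beta$. Clearing it is too costly, because different branches of an adaptive computation have different denominators. Instead we write $\Zp(\beta)$ as its average over the instances times $1+u$, and multiply the projector $\proj{\mu_\beta}$ by $1-u^2$. This cancels the denominator at every temperature, and it changes $R_\beta$ by only $2u^2$.

This damping of the projector is the one step that we have not found in earlier work. The encoding of a string in a Hamiltonian is adapted from \cite{CN24}, the parity argument is that of \cite{BBC01,FGGS98}, and errors are summed as in the hybrid argument of \cite{BBBV97}.

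\section{Quantum lower bound}\label{sec:quantum}

Section~\ref{sec:preliminaries} records two standard facts with their proofs. Section~\ref{sec:construction} defines the hard instances and proves the theorem.

\subsection{Preliminaries}\label{sec:preliminaries}

\begin{proposition}[Parity]\label{prop:parity}
If $g:\{0,1\}^N\to\mathbb{C}$ has degree less than $N$, then $\E\big[(-1)^{\|b\|_1}g(b)\big]=0$.
\end{proposition}
\begin{proof}
Each monomial of $g$ omits some variable. Flipping that variable preserves the monomial and negates $(-1)^{\|b\|_1}$.
\end{proof}

\begin{proposition}[Errors add]\label{prop:errors}
If the matrices $A_t$ and $B_t$ have norm at most $1$, then $\|A_k\cdots A_1-B_k\cdots B_1\|\le\sum_{t}\|A_t-B_t\|$.
\end{proposition}
\begin{proof}
The difference equals $\sum_t A_k\cdots A_{t+1}(A_t-B_t)B_{t-1}\cdots B_1$.
\end{proof}

\subsection{Construction of the Hamiltonian}\label{sec:construction}

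Here is the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}[Lower bound on the number of reflections]\label{thm:main}
Let $0<\epsilon\le1/8$ and $|\chi|\ge1/(4\epsilon)$. Suppose that an algorithm with $T$ reflections achieves \eqref{eq:goal} with probability at least $2/3$ for every $H:\chi\to\{0,1\}$ with $\Zp(+\infty)\ge|\chi|/2$. Then
\[
  T\ \ge\ \frac16\left\lfloor\frac1{8\epsilon}\right\rfloor\ \ge\ \frac{1}{96\,\epsilon}.
\]
\end{theorem}

An algorithm that works for all Hamiltonians works for these, so the statement contains \cite[Theorem~3]{CN24}. It also covers every domain size used there, since those instances have $|\chi|\ge1/(2\epsilon)$.

\begin{proof}
\emph{Step 1: the estimate reveals a parity.}
Put $N=\lfloor1/(8\epsilon)\rfloor\ge1$ and $m=\lfloor|\chi|/(2N)\rfloor\ge1$, and fix $N$ disjoint blocks of $m$ elements in $\chi$. For $b\in\{0,1\}^N$, let $H_b$ equal $b_i$ on the $i$-th block and $0$ outside the blocks. Its partition function is
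\begin{equation}\label{eq:Z}
  \Zp_b(\beta)=|\chi|-m(1-e^{-\beta})\|b\|_1 .
\end{equation}
In particular, $\Zp_b(+\infty)=|\chi|-m\|b\|_1\ge|\chi|/2$. An estimate satisfying \eqref{eq:goal} has error at most $\epsilon|\chi|<4Nm\epsilon\le m/2$, so the integer $w$ nearest to $(|\chi|-\hat Z)/m$ is $\|b\|_1$.

Let $\ket{\psi_b}$ be the final state \eqref{eq:state} on input $H_b$. Let $D$ be the diagonal matrix that assigns the sign $(-1)^w$ to each measurement outcome, and set $f(b)=\bra{\psi_b}D\ket{\psi_b}$. The sign is correct with probability at least $2/3$, so
\begin{equation}\label{eq:correct}
  (-1)^{\|b\|_1}f(b)\ge\frac13\qquad\text{for all }b.
\end{equation}

\emph{Step 2: a reflection is almost a cubic polynomial.}
Let
\[
  s=1-\frac{2\|b\|_1}{N}=\frac1N\sum_{i=1}^N(-1)^{b_i},
  \qquad\text{so that}\qquad \E[s^2]=\frac1N .
\]
Fix $\beta$. The numbers $c=mN(1-e^{-\beta})/2$ and $a=|\chi|-c$ do not depend on $b$, and $0\le c\le|\chi|/4\le a/3$. By \eqref{eq:Z},
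\[
  \Zp_b(\beta)=a(1+u),\qquad\text{where } u=\frac{c}{a}\,s\quad\text{and}\quad|u|\le\frac{|s|}{3}\le\frac13 .
\]
The vector $\ket{v}=\sum_xe^{-\beta H_b(x)/2}\ket{x}$ has degree at most $1$, because each entry is either $1$ or $1-(1-e^{-\beta/2})b_i$. Since $\proj{\mu_\beta}=\proj{v}/(a(1+u))$, the matrix
\begin{equation}\label{eq:cubic}
  \boxed{\ \widetilde R_\beta:=I-2(1-u^2)\proj{\mu_\beta}=I-\frac{2(1-u)}{a}\proj{v}\ }
\end{equation}
has degree at most $3$. The first expression shows that it is Hermitian with eigenvalues $1$ and $2u^2-1$, and that $\|R_\beta-\widetilde R_\beta\|=2u^2$.

Define $\widetilde R$ by replacing each $R_{\beta_j}$ in \eqref{eq:oracle} with $\widetilde R_{\beta_j}$. Both $R$ and $\widetilde R$ are block diagonal, so $\widetilde R$ has degree at most $3$ and
\begin{equation}\label{eq:close}
  \|\widetilde R\|\le1,\qquad\|R-\widetilde R\|\le\frac{2s^2}{9}.
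\end{equation}

\emph{Step 3: comparison.}
Replace $R$ with $\widetilde R$ in \eqref{eq:state}, and call the resulting vector $\ket{\widetilde\psi_b}$. It has norm at most $1$ and degree at most $3T$, so $g(b)=\bra{\widetilde\psi_b}D\ket{\widetilde\psi_b}$ has degree at most $6T$. By \eqref{eq:close} and Proposition~\ref{prop:errors},
\[
  |f(b)-g(b)|\le2\,\big\|\ket{\psi_b}-\ket{\widetilde\psi_b}\big\|\le\frac{4Ts^2}{9}.
\]
If $6T<N$, then \eqref{eq:correct} and Proposition~\ref{prop:parity} give
\[
  \frac13\le\E\big[(-1)^{\|b\|_1}f(b)\big]
  =\E\big[(-1)^{\|b\|_1}\big(f(b)-g(b)\big)\big]
  \le\frac{4T}{9N}<\frac{2}{27},
\]
which is false. Hence $T\ge N/6\ge1/(96\epsilon)$.
\end{proof}

The same proof gives two extensions. First, for success probability $1/2+\gamma$ the constant $1/3$ in \eqref{eq:correct} becomes $2\gamma$, and we obtain $T\ge\min\{1/6,\,9\gamma/2\}\,N$. Second, we may add to \eqref{eq:oracle} blocks that query $H$ directly or apply partial reflections $V=I-(1-e^{\mathrm{i}\varphi})\proj{\mu_\beta}$, with $T$ counting all calls. A query $\ket{x,y}\mapsto\ket{x,y\oplus H_b(x)}$ already has degree at most $1$. For $V$ we substitute $(1-u^2)V+u^2I$, which has degree at most $3$, norm at most $1$, and distance at most $2u^2$ from $V$.

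\section{Conclusions}\label{sec:conclusion}

The $\varOmega(1/\epsilon)$ bound of Chen and Nannicini follows from \eqref{eq:cubic} and the fact that parity has full degree. For the class of Hamiltonians in Theorem~\ref{thm:main} the bound is optimal up to a constant. Indeed, $|\langle\mu_0|\mu_{+\infty}\rangle|^2=\Zp(+\infty)/|\chi|\ge1/2$, and amplitude estimation \cite{BHMT02}, started from the known state $\ket{\mu_0}$, finds this number to relative error $\epsilon$ with ${\cal O}(1/\epsilon)$ reflections.

One might hope to shorten the proof further by comparing just two Hamiltonians. The pair $H\equiv0$ and $H\equiv1$ has identical Gibbs states, but this shows only that reflections cannot detect an energy offset, the invariance used in \cite{WFS26}. It says nothing once a configuration of zero energy is promised, as it is in all our instances. Under that promise, take two Hamiltonians with $k$ and $k'\ge(1+\epsilon)k$ such configurations. Their states $\ket{\mu_{+\infty}}$ have squared overlap at most $k/k'$, so the two reflections are $\varOmega(\sqrt\epsilon)$ apart in norm. Applying Proposition~\ref{prop:errors} to a single pair therefore cannot give a bound beyond order $1/\sqrt\epsilon$.

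Our argument does not address the dependence on $\log(|\chi|/\Zp(+\infty))$, which is bounded on our instances. The identity \eqref{eq:cubic} is useful whenever $\Zp(\beta)$ is concentrated around its mean at every temperature. It would be interesting to know whether it also gives short proofs for families that need long cooling schedules.

\begin{thebibliography}{BHMT02}

\bibitem[AHN+22]{AHN22} S.~Arunachalam, V.~Havlicek, G.~Nannicini, K.~Temme, and P.~Wocjan. Simpler (classical) and faster (quantum) algorithms for Gibbs partition functions. \emph{Quantum}, 6:789, 2022.

\bibitem[AKKT20]{AKKT20} S.~Aaronson, R.~Kothari, W.~Kretschmer, and J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In \emph{CCC}, 2020. arXiv:1904.08914.

\bibitem[BBBV97]{BBBV97} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

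\bibitem[BBC+01]{BBC01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4):778--797, 2001.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BR20]{BR20} A.~Belovs and A.~Rosmanis. Tight quantum lower bound for approximate counting with quantum states. arXiv:2002.06879, 2020.

\bibitem[CH23]{CH23} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. In \emph{SODA}, pages 1245--1264, 2023.

\bibitem[CN24]{CN24} Z.~Chen and G.~Nannicini. A simple lower bound for the complexity of estimating partition functions on a quantum computer. arXiv:2404.02414, 2024.

\bibitem[FGGS98]{FGGS98} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser. Limit on the speed of quantum computation in determining parity. \emph{Physical Review Letters}, 81(24):5442--5444, 1998.

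\bibitem[GLY+26]{GLY26} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, pages 193--204, 2019.

\bibitem[HK24]{HK24} D.~G. Harris and V.~Kolmogorov. Parameter estimation for Gibbs distributions. \emph{ACM Transactions on Algorithms}, 21(1):1--39, 2024.

\bibitem[HW20]{HW20} A.~W. Harrow and A.~Y. Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. In \emph{SODA}, pages 193--212, 2020.

\bibitem[Kol18]{Kol18} V.~Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In \emph{COLT}, pages 228--249, 2018.

\bibitem[Mon15]{Mon15} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A}, 471(2181):20150301, 2015.

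\bibitem[NW99]{NW99} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. In \emph{STOC}, pages 384--393, 1999.

\bibitem[Sen26]{Sen26} S.~Senge. LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026. arXiv:2612.01141, 2026.

\bibitem[\v{S}VV09]{SVV09} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{Journal of the ACM}, 56(3):1--36, 2009.

\bibitem[WFS26]{WFS26} Y.~Wang, D.~Stilck Fran\c{c}a, and S.~Slezak. Improved adaptive estimation of quantum partition functions with Heisenberg scaling. arXiv:2610.06197, 2026.

\bibitem[YLC14]{YLC14} T.~J. Yoder, G.~H. Low, and I.~L. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Physical Review Letters}, 113(21):210501, 2014.

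\end{thebibliography}

\end{document}
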